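# How Quickly Can Projected Gradient Descent Find a Linear Model from Subexponential Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sattar and Oymak showed that projected gradient descent (PGD) learns a structured linear model in $\mathbb R^p$ from $n\ll p$ subexponential samples. Their theorem requires a convex constraint and roughly $p/n$ iterations per digit of accuracy. We determine how far these requirements can be relaxed for a fixed step size and an arbitrary initial point. 1) For $s$-sparse models, i.i.d. exponential entries and $n\approx\alpha^2s\log^2(p/s)$ with $\alpha\le1$, optimally tuned PGD on the $\ell_1$ ball needs $(p/s)^{1-\alpha+o(1)}$ iterations per digit. 2) For the same data, iterative hard thresholding has a globally convergent step size if and only if $n\gtrsim s\log^{5/3}(p/s)$. 3) Over all subexponential distributions and convex constraints, the worst-case number of iterations per digit is of order $(p/n)\log n$. For $p\ge n^2$ this is attained from the origin, with a constraint of bounded width.

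## I. Introduction

A standard way to fit a structured linear model to samples $(x_i,y_i)_{i=1}^n$ is to minimize
$$\mathcal L(\theta,\mu)=\tfrac12\|y-X\theta-\mu\mathbf 1\|^2\quad\text{subject to}\quad\theta\in\mathcal K .$$
Here $X\in\mathbb R^{n\times p}$ has rows $x_i^T$, $\mu$ is a bias term, and the closed set $\mathcal K$ encodes the structure. PGD with step size $\eta$ iterates
$$\theta_{\tau+1}=\mathcal P_{\mathcal K}\big(\theta_\tau-\eta\nabla_\theta\mathcal L(\theta_\tau,\mu_\tau)\big),\qquad \mu_{\tau+1}=\mu_\tau-\eta\nabla_\mu\mathcal L(\theta_\tau,\mu_\tau).$$

Sattar and Oymak [1] gave two guarantees for this algorithm. Each holds on an event that does not depend on the initial point. For subgaussian samples, $\mathcal K$ is arbitrary, $\eta=1/n$, and each iteration reduces the error by a constant factor. For subexponential samples, $\mathcal K$ must be convex, $\eta\asymp1/q$, and the contraction factor is only $1-cn/q$, where $q=(n+p)\log^3(n+p)$.

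The experiments in [1] use exponential entries, a nonconvex sparsity constraint and $\eta=1/(5n)$, and they converge quickly. One may therefore suspect that convexity and the dependence on $p$ are artifacts of the proof. We show that neither can be removed, even for the distribution used in those experiments.

### A. Relation to Prior Work

Dimension-free rates for PGD with Gaussian or subgaussian designs appear in [2], [3]. For subexponential designs, Oymak [4] bounded restricted singular values through the perturbed width. Genzel and Kipp [5] later bounded the statistical error of the exact minimizer. These works give no lower bounds on the iteration count for subexponential data.

For exponential entries, the restricted isometry property (RIP) holds with $n\asymp s\log^2(p/s)$ samples, and this order is necessary [6], [7]. On the other hand, $\ell_1$ minimization needs only $s\log(p/s)$ samples [8]. Foucart and Lecué [9] reach the smaller sample size with a modified hard thresholding algorithm. For classical iterative hard thresholding (IHT) from an arbitrary initial point, the best sufficient condition that we know is the one given by the RIP. Kelner et al. [10] show that IHT can fail when an adversary adds rows, whereas our rows are i.i.d.

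We borrow three ideas. The large entries of a single row are the classical obstruction to the RIP for exponential matrices [7]. Cartis and Thompson [11] observed, for Gaussian designs, that descent bounds the step size of IHT from above, while excluding spurious fixed points bounds it from below. The two-step energy in Lemma IV.1 is adapted from the theory of symmetric threshold networks [12].

### B. Contributions

Each of our three main lower bounds has a matching upper bound.

- **The $\ell_1$ constraint:** We find the exact exponent of the iteration complexity. Whenever $n=o(s\log^2(p/s))$, the rate in [1] is optimal up to a factor $p^{o(1)}$.
- **The sparsity constraint:** The sample complexity of globally convergent IHT is $s\log^{5/3}(p/s)$. This lies strictly between the $\ell_1$ and RIP thresholds.
- **General convex constraints:** For $n\le p$, the quantity $q$ can be lowered to $p\log n$ and no further.

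### C. Paper Organization

Section II defines the iteration complexity and the data models. Section III states the results and Section IV proves them. Section V concludes. Supporting lemmas are proved in the Appendix.

## II. Preliminaries and Problem Formulation

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or spectral norm. The $j$th column of $X$ is $X_j$, and a set subscript restricts coordinates or columns. "With high probability" (w.h.p.) means with probability tending to one.

We use noiseless labels $y_i=\langle x_i,\theta^\star\rangle+\mu^\star$ with $\theta^\star\in\mathcal K$. This is the case $\sigma=0$ of [1]. Set
$$A=[X~\mathbf 1],\qquad M=I-\eta A^TA,\qquad D=(\mathcal K-\theta^\star)\times\mathbb R .$$
The error $h_\tau=(\theta_\tau-\theta^\star,\mu_\tau-\mu^\star)$ obeys $h_{\tau+1}=\mathcal P_D(Mh_\tau)$, with ties broken arbitrarily. We may therefore take $\mu^\star=0$. Initial points are feasible, meaning $h_0\in D$. A vector in $\mathbb R^p$ is given bias coordinate zero when viewed in $\mathbb R^{p+1}$.

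The tangent ball $\mathcal C$ is the intersection of the unit ball with the closed cone generated by $\mathcal K-\theta^\star$. Let $\mathcal T$ be the closed cone generated by $D$, and let $\mathcal C_{\rm ext}$ be its intersection with the unit ball.

**Definition II.1 (Iteration complexity).** For convex $\mathcal K$, set
$$\varrho(\eta)=\max_{u,v\in\mathcal C_{\rm ext}}u^TMv,\qquad \kappa=\frac1{1-\inf_{\eta>0}\varrho(\eta)} .$$

The rate $\rho(\mathcal C)$ in [1] is the same maximum with an absolute value, so $\varrho\le\rho(\mathcal C)$. The next lemma shows that $\varrho$ describes the algorithm exactly.

**Lemma II.2.** *If $\mathcal K$ is a polyhedron, then $\sup_{h_0\in D\setminus\{0\}}\|h_\tau\|/\|h_0\|=\varrho(\eta)^\tau$ for every $\eta$ and $\tau\ge1$.*

Thus the best fixed step size needs between $(\kappa-1)\log(1/\varepsilon)$ and $\lceil\kappa\log(1/\varepsilon)\rceil$ iterations to guarantee relative error $\varepsilon$.

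**Technical approach:** We look for two nearly parallel feasible directions $u,v$ with $\langle Au,Av\rangle\le0$. Then $u^TMv\ge\langle u,v\rangle$ for all step sizes at once. The two directions differ by a short vector that is aligned with one sample.

**Definition II.3 (Subexponential model).** The $x_i$ are i.i.d. with mean zero and identity covariance, and $(\mathbb E|\langle x_i,v\rangle|^r)^{1/r}\le Cr\|v\|$ for all $v$ and all $r\ge1$. The perturbed width [4] is
$$\omega_n(\mathcal C)=\inf_{V}\ \big(\omega(V)+\gamma_1(V)/\sqrt n\big).$$
Here $\omega$ is the Gaussian width and $\gamma_1$ is Talagrand's functional for the Euclidean metric. The infimum is over sets $V$ of radius at most $3$ whose closed convex hull contains $\mathcal C$.

**Definition II.4 (Exponential model).** The variables $x_{ij}+1$ are i.i.d. exponential with mean one. The vector $\theta^\star$ is deterministic, with support $S$ of size $s$. With $\ell=\log(p/s)$, we let $p\to\infty$ subject to
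$$\log^2p\le s\le\sqrt p,\qquad n/(s\ell)\to\infty,\qquad n\le p .$$

In this regime $\ell\asymp\log p$ and $\ell\le\sqrt s$. The sample size hypothesis $n\gtrsim\omega_n^2(\mathcal C)$ of [1] holds for both the $\ell_1$ and the sparsity constraint, since $\omega_n^2(\mathcal C)\asymp s\ell$ for them [4].

## III. Main Results

### A. The $\ell_1$ Constraint

**Theorem III.1 (Exact exponent).** *In the exponential model, let $\mathcal K=\{\theta:\|\theta\|_1\le\|\theta^\star\|_1\}$ and suppose $n/(s\ell^2)\to\alpha^2$ with $\alpha\in[0,1]$. Then w.h.p.*
$$\kappa=(p/s)^{1-\alpha+o(1)} .$$

With Gaussian entries, $\kappa=1+o(1)$ throughout this regime [1, Theorem III.5]. The change of distribution therefore costs a power of the dimension.

The slow initial point in Theorem III.1 depends on $X$. One can instead start at the origin and let the signal depend on $X$, as in uniform compressed sensing.

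**Proposition III.2.** *In the same regime, let $\alpha<1/2$ and fix $\delta>0$. W.h.p. there is an $s$-sparse unit vector $\theta^\star$ with the following property. For every $\eta>0$, PGD on $\{\|\theta\|_1\le\|\theta^\star\|_1\}$ started at the origin either has $h_\tau\not\to0$, or has $\|h_\tau\|\ge1/2$ for all $\tau\le(p/s)^{1-2\alpha-\delta}$.*

### B. The Sparsity Constraint

For $\mathcal K=\{\theta:\|\theta\|_0\le s\}$, PGD is IHT. Its behavior is governed by two scales,
$$\eta_-=\frac{\sqrt{s\ell}}{n^{3/2}},\qquad\eta_+=\frac1{n+s\ell^2}.$$

**Theorem III.3 (The $\log^{5/3}$ threshold).** *In the exponential model the following statements hold w.h.p.*

*(a) For every $\eta\in[C\eta_-,c\eta_+]$ and every feasible initial point, IHT obeys*
$$\tfrac n2\|h_\tau\|^2\le\|Ah_\tau\|^2\le\big(1-(\eta n)^3/1600\big)^\tau\|Ah_0\|^2 .$$

*(b) Let $\theta^\star=\mathbf 1_S/\sqrt s$ and $n\le s\ell^2/32$. There is a feasible initial point from which $h_\tau\not\to0$ for every $\eta\ge16/(s\ell^2)$. There is a second feasible point, supported outside $S$, which is a fixed point for every $\eta\le c\eta_-$.*

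If $n\ge C's\ell^{5/3}$ with $C'$ large, the interval in (a) is nonempty. At its right endpoint $\eta n\gtrsim\ell^{-1/3}$, so IHT gains a digit every $O(\ell)$ iterations. If $n\le c's\ell^{5/3}$ with $c'$ small, the two ranges in (b) cover all step sizes. In particular, [1, Theorem III.4] cannot be extended to nonconvex constraints, whatever step size and rate are used.

Between $s\ell^{5/3}$ and $s\ell^2$ samples, it is the convex constraint that is slower. There IHT needs $O(\log p)$ iterations per digit, while PGD on the $\ell_1$ ball needs $(p/s)^{1-o(1)}$ as long as $n=o(s\ell^2)$.

### C. General Convex Constraints

**Theorem III.4 (Worst-case rate).** *Let $n_0\le n\le p$, where $n_0$ is an absolute constant, and set $q=p\log n$.*

*(a) In the subexponential model, let $\mathcal K$ be convex, $n\ge C(\omega_n(\mathcal C)+t)^2$ and $\eta=c/q$. Then $\rho(\mathcal C)\le1-c'n/q$ with probability at least $1-5e^{-c\min(n,t\sqrt n,t^2)}-2n^{-100}$.*

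*(b) There are a subexponential model and a polyhedron $\mathcal K\ni0$ with $\omega_n^2(\mathcal C)\le C(1+n/\sqrt q)$ such that $\kappa\ge cq/n$ with probability at least $1/3$.*

*(c) Suppose also that $p\ge n^2$, so that $\omega_n(\mathcal C)\le C$ in (b). On the same event, PGD started at the origin has $\|h_\tau\|\to\infty$ for every $\eta\ge100/q$. For every smaller $\eta$, it has $\|h_\tau\|\ge(1-200n/q)^\tau\|h_0\|$.*

In (c), both the signal and the initial point are fixed before the data are drawn. Hence no sample size condition stated only in terms of $\omega_n(\mathcal C)$ can give a dimension-free rate.

## IV. Proofs of Main Theorems

We begin with two lemmas. The first is deterministic. Define
$$F(u,v)=\tfrac12\|u-v\|^2+\eta\langle Au,Av\rangle .$$

**Lemma IV.1 (Energy).**

*(a) The iterate $h_{\tau+1}$ minimizes $F(h_\tau,\cdot)$ over $D$. If $F(h_\tau,v)<0$ for some $\tau$ and some $v\in D$, then the errors do not tend to zero.*

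*(b) If $D$ is convex, then $F(h_\tau,h_{\tau+1})\le\frac12(\|h_\tau\|^2-\|h_{\tau+1}\|^2)$.*

*(c) If $D$ is a convex cone, then (b) is an equality. Moreover, $\|h_{\tau+1}\|=\max_{v\in\mathcal C_{\rm ext}}v^TMh_\tau$ and $\|h_{\tau+1}\|^2\le\|h_\tau\|\|h_{\tau+2}\|$.*

**Lemma IV.2 (Exponential matrices).** *In the exponential model the following hold w.h.p.*

*(a) For every $k\le p$ and every $v$ with at most $k$ nonzero entries besides the bias, $\|Av\|\le C(\sqrt n+\sqrt k\log(2p/k))\|v\|$. Also $\|X_S\|\le C\sqrt n$.*

*(b) $\|Av\|^2\ge(1-o(1))n\|v\|^2$ for all $v$ with $\|v\|_1\le3\sqrt s\|v\|$.*

*(c) Given $k\ge n$ with $p/k\to\infty$, all $z$ satisfy $\|Xz\|\le(1+o(1))\log(p/k)\max(\|z\|_1,k\|z\|_\infty)$.*

We also use two standard bounds. Let $\xi\in\mathbb R^m$ have independent entries of bounded subexponential norm, and let $a$ be fixed. With probability at least $1-p^{-10}$,
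$$|\langle\xi-\mathbb E\xi,a\rangle|\le C(\sqrt\ell\|a\|+\ell\|a\|_\infty),\qquad\|\xi\|\le C(\sqrt m+\ell).\tag{1}$$
The first is Bernstein's inequality, and the second follows from [7, (3.7)].

### A. Proof of Theorem III.1

The tangent cone is
$$\mathcal T=\{(v,\mu):\|v_{S^c}\|_1\le-\langle\operatorname{sgn}\theta^\star,v\rangle\}.$$
Its unit vectors satisfy $\|v_{S^c}\|_1\le\sqrt s$, and Lemma IV.2(b) applies to all of $\mathcal T$. For a fixed $\beta\in[0,1)$, set
$$k=\lceil pe^{-\beta\ell}\rceil=\lceil s(p/s)^{1-\beta}\rceil .$$
Then $k\ge n$ for large $p$. In this subsection and the next, constants may depend on $\alpha$ and $\beta$.

*1) Lower bounding $\kappa$.* We may assume $\alpha<1$. Take $\beta\in(\alpha,1)$. The number of $j\notin S$ with $x_{1j}\ge\beta\ell-3$ is binomial with mean $(p-s)e^{2-\beta\ell}\ge2k$. So w.h.p. there is a set $T$ of $k$ such indices. Put
$$e=-\frac{\operatorname{sgn}\theta^\star}{\sqrt s},\qquad z=\frac{\sqrt s}k\mathbf 1_T .$$
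Both $e+z$ and $e-z$ lie in $\mathcal T$, and $\|z\|^2=s/k$. Chebyshev's inequality gives $\|Xe\|^2=(1+o(1))n$ w.h.p. Bounding $\|Xz\|$ below by its first entry,
$$\langle X(e+z),X(e-z)\rangle=\|Xe\|^2-\|Xz\|^2\le(1+o(1))n-s(\beta\ell-3)^2<0 .$$
Hence $\varrho(\eta)\ge(1-s/k)/(1+s/k)$ for every $\eta$. This gives $\kappa\ge k/(2s)\ge\frac12(p/s)^{1-\beta}$. Now let $\beta\downarrow\alpha$.

*2) Upper bounding $\kappa$.* Take $\beta\in(0,\alpha)$, or $\beta=0$ if $\alpha=0$. For unit vectors $u,v\in\mathcal T$, put $m=(u+v)/2\in\mathcal T$ and $d=(u-v)/2$. Then $\|m\|^2=1-\|d\|^2$ and
$$u^TMv=1-2\|d\|^2-\eta\|Am\|^2+\eta\|Ad\|^2.\tag{2}$$
Write $d=d'+d''$, where $d'$ keeps the bias, the coordinates in $S$, and the $k$ remaining coordinates of largest magnitude. If $\beta=0$ then $d''=0$. Otherwise $\|d''\|_1\le\sqrt s$ and $\|d''\|_\infty\le\sqrt s/k$, so Lemma IV.2(c) gives
$$\|Ad''\|\le(1+o(1))\beta\ell\sqrt s=(\beta/\alpha+o(1))\sqrt n .$$
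Lemma IV.2(a) gives $\|Ad'\|\le C\sqrt k\,\ell\|d\|$. In either case there are $c_1\in(0,1/2)$ and $C_1$ with
$$\|Ad\|^2\le(1-2c_1)n+C_1k\ell^2\|d\|^2 .$$
By Lemma IV.2(b), $\|Am\|^2\ge(1-c_1)n-n\|d\|^2$. With $\eta=1/(C_1k\ell^2+n)$, identity (2) now yields $\varrho(\eta)\le1-c_1\eta n$. Therefore
$$\kappa\le Ck\ell^2/n\le(p/s)^{1-\beta+o(1)}.$$
If $\alpha>0$, let $\beta\uparrow\alpha$. ∎

### B. Proof of Proposition III.2

Take $2\alpha<\beta<\min(1,2\alpha+\delta)$ and define $k$ as above. By binomial concentration, w.h.p. there are disjoint sets $S$ and $T$, of sizes $s$ and $k$, such that
$$x_{1j}\in[\sqrt{n/s},\sqrt{n/s}+1]\ \text{ on }S,\qquad x_{1j}\ge\beta\ell-3\ \text{ on }T .$$
We choose them using the first row only. Let $\theta^\star=\mathbf 1_S/\sqrt s$ and $z=\sqrt s\,\mathbf 1_T/k\in\mathcal K$. The other rows are independent of $S$ and $T$, so w.h.p.
$$\|X\theta^\star\|^2=(2+o(1))n,\qquad\langle X\theta^\star,Xz\rangle\ge\sqrt{ns}\,(\beta\ell-3)-o(n)\ge(2+2c)n .$$
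With $h_0=-\theta^\star$, this gives $F(h_0,z-\theta^\star)\le s/(2k)-c\eta n$.

Suppose $h_\tau\to0$. Then Lemma IV.1(a,b) forces $\eta\le Cs/(kn)$ and $\|h_\tau\|\le1$ for all $\tau$. Split $h_\tau$ into blocks of $s$ entries in decreasing order of magnitude. The norms of the blocks sum to at most $\|h_\tau\|+\|h_\tau\|_1/\sqrt s\le4$. The first bound of Lemma IV.2(a) therefore shows that $\|Ah_\tau\|$ and $\|X_S\|$ are at most $C\sqrt s\,\ell$.

Projection onto an $\ell_1$ ball is soft thresholding, so it increases the magnitude of no coordinate. Hence $\|(\theta_\tau)_S\|$ grows by at most $C\eta s\ell^2\le C\ell s/k$ per iteration. Thus $\|h_\tau\|\ge1-C\tau\ell s/k$, which proves the claim. ∎

### C. Proof of Theorem III.3(a)

The gain over the RIP comes from the following lemma, which uses that $\theta^\star$ is fixed.

**Lemma IV.3.** *W.h.p. the following holds for every $U\subset S$ and every set $T$, disjoint from $U$, that consists of the bias and at most $s$ other coordinates:*
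$$\|A_T^TX\theta^\star_U\|\le C\sqrt{sn\ell}\,\|\theta^\star_U\| .$$

Write $h=h_\tau$, $g=A^TAh$, $f(h)=\frac12\|Ah\|^2$ and $E=\|Ah\|/\sqrt n$. Lemma IV.2(b) gives $\|h\|\le\sqrt2E$, which is the first inequality of the theorem. Put $\nu=\eta n\le1$ and $\zeta=\nu/40$.

The next iterate minimizes
$$Q(v)=\langle g,v-h\rangle+\|v-h\|^2/(2\eta)$$
over $D$. Since $\eta\le c\eta_+$, Lemma IV.2(a) with $k=2s$ gives $f(h_{\tau+1})-f(h)\le\min_DQ$. Let $T$ consist of the bias and the support of $\theta_\tau$, and let $U=S\setminus T$. Then $h=h_T-\theta^\star_U$.

*Case 1: $\|g_T\|\ge\zeta nE$.* The point $v=h-\eta g_T$ lies in $D$, and
$$Q(v)=-\tfrac\eta2\|g_T\|^2\le-\nu\zeta^2f(h)=-\nu^3f(h)/1600 .$$

*Case 2: $\|g_T\|<\zeta nE$.* We have $A_T^TA_Th_T=g_T+A_T^TX\theta^\star_U$. By Lemma IV.3 and $\eta\ge C\eta_-$, the last term has norm at most $\zeta nE$. Since $A_T^TA_T\succeq\frac n2I$, we obtain $\|h_T\|\le4\zeta E$. Then
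$$nE^2=\langle g,h\rangle\le4\zeta^2nE^2+\sqrt2E\|g_U\|,$$
so $\|g_U\|\ge nE/2$.

Let $W=\operatorname{supp}(\theta_\tau)\setminus S$ and $v=h-h_W-\eta g_U$. The corresponding parameter is supported in $S$, so $v\in D$. Moreover,
$$Q(v)=-\langle g_W,h_W\rangle+\frac{\|h_W\|^2}{2\eta}-\frac\eta2\|g_U\|^2\le nE^2\Big(4\zeta^2+\frac{8\zeta^2}\nu-\frac\nu8\Big)\le-\frac\nu5f(h).$$

In both cases $f(h_{\tau+1})\le(1-\nu^3/1600)f(h_\tau)$. ∎

### D. Proof of Theorem III.3(b)

*1) Large step sizes.* W.h.p. at least $s$ entries of the first row exceed $\ell/2$. Let $z$ equal $1/\sqrt s$ on $s$ of these coordinates and zero elsewhere. Then $\|Xz\|^2\ge s\ell^2/4$, while $\|X\theta^\star\|^2\le2n\le s\ell^2/16$ w.h.p. For $\eta\ge16/(s\ell^2)$,
$$F(z-\theta^\star,-z-\theta^\star)=2+\eta(\|X\theta^\star\|^2-\|Xz\|^2)\le-1 .$$
By Lemma IV.1(a), IHT started at $z$ does not converge to the true model.

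For small step sizes, we fit $y$ by least squares on $s$ wrong columns that happen to correlate with it.

*2) Selecting the columns.* W.h.p. the vector $y=X\theta^\star$ satisfies
$$n/2\le\|y\|^2\le2n,\qquad\|y\|_\infty\le C\sqrt\ell,\qquad|\mathbf 1^Ty|\le\sqrt{n\ell}.$$
Condition on such a $y$ and set $w=y/\|y\|$. Then $\|w\|_\infty=o(\ell^{-1/2})$. For an independent column $\xi$, let $Z=\langle\xi,w\rangle$ and $\Psi(t)=\mathbb P(Z\ge t)$. Put $\lambda=\sqrt{\ell/20}$.

For $a=O(\sqrt\ell)$ we have $\log\mathbb Ee^{aZ}=(1+o(1))a^2/2$. The Paley–Zygmund inequality applied to $e^{3tZ}$ gives $\Psi(t)\ge e^{-10t^2}$ for $t\in\{\lambda,2\lambda\}$. In particular $e^{-\ell/2}\le\Psi(\lambda)\le1/2$, where the upper bound is Chebyshev's inequality.

The function $\Psi$ is log-concave because $\xi$ has a log-concave density. Hence, for $\delta\ge0$,
$$\log\frac{\Psi(\lambda-\delta)}{\Psi(\lambda)}\le\frac\delta\lambda\log\frac{\Psi(\lambda)}{\Psi(2\lambda)}\le40\lambda\delta .$$
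The exponential distribution is memoryless and $\lambda\|w\|_\infty=o(1)$. So for all $i$ and all $t\ge0$,
$$\mathbb P(\xi_i+1>t\mid Z\ge\lambda)=e^{-t}\,\frac{\Psi(\lambda-w_it)}{\Psi(\lambda)}\le e^{-t/2}.\tag{3}$$

The size of $J=\{j\notin S:\langle X_j,w\rangle\ge\lambda\}$ is binomial with mean at least $(p-s)e^{-\ell/2}\ge2s$. So $|J|\ge s$ w.h.p. Condition on $J$, and let $T$ be its first $s$ elements.

The columns outside $S$ remain independent. Each has density at most $e^{\ell/2}\le p$ relative to its original law. By (1), for $j\notin S$ and any $a$ independent of $X_j$, with probability at least $1-p^{-9}$,
$$|\langle X_j,a\rangle|\le C(\sqrt\ell\|a\|+\ell\|a\|_\infty),\qquad\|X_j\|\le C\sqrt n.\tag{4}$$
We use (4) only $O(p)$ times below.

*3) Lower bounding the fitted coefficients.* Let $B=[X_T~\mathbf 1]$. By (3) and (1), all rows of $B$ have norm at most $C\sqrt s$ w.h.p. By Lemma IV.2(b), its least singular value is at least $\sqrt{n/2}$. Every $a$ in the range of $B$ therefore satisfies
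$$\|a\|_\infty\le C\sqrt{s/n}\,\|a\|\le\|a\|/\sqrt\ell.\tag{5}$$

Let $\Pi$ project onto this range. For $j\in T$, let $\Pi_j$ project onto the span of the columns of $B$ other than $X_j$. By (4), $\|B^Ty\|\le C\sqrt{sn\ell}$, so $\|\Pi_jy\|\le\|\Pi y\|\le C\sqrt{s\ell}$. Since $\Pi_jy$ is independent of $X_j$, (4) and (5) give
$$|\langle X_j,\Pi_jy\rangle|\le C\sqrt s\,\ell=o(\sqrt{n\ell}).$$
Also $\langle X_j,y\rangle\ge\lambda\sqrt{n/2}$ by the choice of $J$. Thus the least squares fit $(\hat\theta,\hat\mu)$ of $y$ on $B$ satisfies
$$\hat\theta_j=\frac{\langle X_j,y-\Pi_jy\rangle}{\|X_j-\Pi_jX_j\|^2}\ge c\sqrt{\ell/n}\qquad\text{for all }j\in T.\tag{6}$$

*4) Upper bounding the gradient.* The residual $r=y-\Pi y$ has $\|r\|\le\sqrt{2n}$, and (5) gives $\|r\|_\infty\le C\sqrt s$. For $j\notin S\cup T$, (4) yields $|\langle X_j,r\rangle|\le C\sqrt{n\ell}=o(n/\sqrt s)$.

For $j\in S$, condition on $y$ and $X_{S^c}$, which together determine $r$. The variables $x_{ij}+1$ are then independent over $i$. Each is $s+\sqrt s\,y_i\le2s$ times a $\mathrm{Beta}(1,s-1)$ variable. So $x_{ij}$ has bounded subexponential norm and mean $y_i/\sqrt s$. By (1),
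$$|\langle X_j,r\rangle|\le|\langle y,r\rangle|/\sqrt s+C\sqrt{n\ell}\le3n/\sqrt s .$$

A gradient step from $(\hat\theta,\hat\mu)$ leaves the bias and the coordinates in $T$ unchanged. All other coordinates acquire magnitude at most $3\eta n/\sqrt s$. For $\eta\le c\eta_-$ with $c$ small, this is below the bound in (6). Hard thresholding then returns $\hat\theta$. ∎

### E. Proof of Theorem III.4

*1) The upper bound.* Let $g$ be a standard Gaussian vector independent of $x$. For $r\ge2$,
$$\mathbb E\|x\|^r\,\mathbb E|g_1|^r=\mathbb E|\langle x,g\rangle|^r\le(Cr)^r\,\mathbb E\|g\|^r .$$
Hence $(\mathbb E\|x\|^r)^{1/r}\le C\sqrt{r(p+r)}$. Taking $r=101\log n$ shows that $\max_i\|x_i\|\le C\sqrt q$ with probability at least $1-n^{-100}$.

We combine this with two published bounds.

- By [7, Theorem 5.1] with $r=1$ and $m=N$, a matrix with $n$ independent subexponential rows obeys $\|X\|\le C(\max_i\|x_i\|+\sqrt n)$ with probability at least $1-(1+3\log n)e^{-2\sqrt n}$.
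- By [1, Section V-C], if $n\ge C(\omega_n(\mathcal C)+t)^2$, then $\|Av\|^2\ge cn\|v\|^2$ on $\mathcal T$ with probability at least $1-5e^{-c\min(n,t\sqrt n,t^2)}$.

The first gives $\|A\|^2\le Cq$, so $M\succeq0$ for $\eta=c/q$. As in [1], the Cauchy–Schwarz inequality for $M$ and the second bound give $\rho(\mathcal C)\le1-c\eta n$. This proves (a).

*2) The hard instance.* Let $L=\sqrt q$, $\Gamma=C_0\sqrt n$ and $\epsilon=\Gamma/L$. The constant $C_0\ge20$ is fixed below. Asymptotic notation now refers to $n\to\infty$, uniformly in $p$. In particular $\epsilon\le1$ for large $n$.

**Lemma IV.4.** *There is a symmetric set $\mathcal U$ of unit vectors in $\mathbb R^{p-2}$ with $\log|\mathcal U|\le2L$, and a subexponential model of the following form. With probability $1/n$, $x=\sigma(1,0,Lu)$ for a random sign $\sigma$ and an independent uniform $u\in\mathcal U$. Otherwise $x$ is equally likely to be $(g,0)$ or $(0,g')$, where $g\in\mathbb R^2$ and $g'\in\mathbb R^{p-2}$ are centered Gaussian vectors with covariance at most $3I$.*

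Take this distribution, and set
$$\mathcal K_0=\{(t,b,z):|b|\le2t,\ z\in\epsilon t\operatorname{conv}\mathcal U\},\qquad\theta^\star=-(1,2,0),\qquad\mathcal K=\theta^\star+\mathcal K_0 .$$
Then $0\in\mathcal K$, and $D=\mathcal K_0\times\mathbb R$ is a polyhedral cone.

The tangent ball lies in the convex hull of $V=\{0\}\cup\{(1,\pm2,\epsilon u):u\in\mathcal U\}$. This set has radius at most $3$ and consists of three clusters of diameter at most $2\epsilon$. Hence $\omega(V)\le C(1+\epsilon\sqrt L)$ and $\gamma_1(V)\le C(1+\epsilon L)$. This gives $\omega_n^2(\mathcal C)\le C(1+n/L)$.

Write errors as $h=(m,z)$ with $m=(t,b,\mu)$. Let $A_0$ be the three columns of $A$ that act on $m$. Let $G\in\mathbb R^{n\times(p-2)}$ contain the sampled vectors $g'$ in their rows, and zeros in the other rows. For a suitable absolute constant $C_1$, with probability at least $1/e-0.02>1/3$:

- exactly one sample has the form $\sigma(1,0,Lu)$;
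- $\|A_0^TA_0-nI\|\le C_1\sqrt n$;
- $\|G\|\le C_1\sqrt p$.

We work on this event, with $\sigma$ and $u$ taken from that sample. The reflection $h'=(m,-z)$ of any $h\in D$ lies in $D$, and
$$\langle Ah,Ah'\rangle=\|A_0m\|^2-\|Gz\|^2-L^2\langle u,z\rangle^2\le2n\|m\|^2-L^2\langle u,z\rangle^2.\tag{7}$$
For $m=(1,0,0)$ and $z=\epsilon u$, the right side is negative. So $\varrho(\eta)\ge(1-\epsilon^2)/(1+\epsilon^2)$ for every $\eta$, and $\kappa\ge q/(2C_0^2n)$. This proves (b).

*3) Starting at the origin.* Now let $p\ge n^2$. The initial error is $h_0=(m_0,0)$ with $m_0=(1,2,0)$. Lemma IV.1(c) gives $\|h_1\|\ge(1-2\eta n)\|h_0\|$, and it shows that the ratios $\|h_{\tau+1}\|/\|h_\tau\|$ are nondecreasing. This settles $\eta<100/q$. From now on $\eta L^2\ge100$.

Call $h\in D$ *saturated* if $t>0$, $|\mu|\le t$ and $|\langle u,z\rangle|\ge\epsilon t/4$. For such an $h$, (7) and $C_0\ge20$ give
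$$F(h,h')\le2\epsilon^2t^2+\eta t^2(12n-\Gamma^2/16)\le\epsilon^2t^2(2-\eta L^2/32)<0 .$$
By Lemma IV.1(a,c), the error grows geometrically after a saturated iterate. It remains to find one.

Denote the coordinates of $Mh$ by bars, and those of the next iterate by a subscript $+$. The samples $(0,g')$ vanish in the first two coordinates, so
$$\bar z=z+\lambda u-\eta G^T(Gz+\mu\mathbf 1),\qquad\lambda=-\eta L\,(t+\sigma\mu+L\langle u,z\rangle).\tag{8}$$

**Lemma IV.5.** *The projection onto $\mathcal K_0$ satisfies*
$$\tfrac16\big(\bar t+2|\bar b|+\epsilon|\langle u,\bar z\rangle|\big)\le t_+\le\|(\bar t,\bar b)\|+\epsilon\|\bar z\| .$$
*If $\|\bar z-\lambda u\|\le|\lambda|/4$ and $\lambda'=\min(|\lambda|,\epsilon t_+)$, then $|\langle u,z_+\rangle|\ge\lambda'/2$ and $\|z_+\|\le3\lambda'/2$.*

*Case 1: $\eta L^2\ge3\Gamma$.* In the first step $\bar z=-\eta Lu$ and $\bar m=(1-\eta n)m_0+e$, where $\|e\|\le3C_1\eta\sqrt n$. Fix $C_0\ge\max(20,36C_1)$, so that $\|e\|\le\eta\Gamma/12$. Since $\bar t+2|\bar b|\ge-3\|e\|$, Lemma IV.5 gives
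$$|\mu_1|\le\eta\Gamma/8\le t_1\le3+4\eta n .$$
As $L^2\ge n^2\ge4\Gamma n$, it follows that $\eta L\ge\epsilon t_1/2$. By the second part of Lemma IV.5, $h_1$ is saturated.

*Case 2: $100\le\eta L^2<3\Gamma$.* Here $\eta\Gamma^2=O(1/(\sqrt n\log n))$. All $v\in D$ satisfy $\|Av\|\le3\Gamma\|v\|$. The inequality $F(h,h_+)\le F(h,h)$ and the bias update therefore give
$$\|h_+-h\|^2\le18\eta\Gamma^2\|h\|(\|h\|+\|h_+\|),\qquad|\mu_+-\mu|\le3\eta\Gamma\sqrt n\,\|h\| .$$
Thus each step moves $h$ by $O(n^{-1/4})\|h\|$. For $\tau\le\log n$ we conclude that $t_\tau=1+o(1)$ and $|\mu_\tau|=O(n^{-1/2})$.

Suppose that none of these iterates is saturated. Then $\lambda'=|\lambda|$ whenever the second part of Lemma IV.5 applies to one of them. Put $a_\tau=L|\langle u,z_\tau\rangle|$. We claim that
$$a_\tau\ge4^\tau\quad\text{and}\quad L\|z_\tau\|\le3a_\tau\qquad\text{for }1\le\tau\le\log n .$$
For $\tau=1$ this follows from $\bar z=-\eta Lu$. If it holds at $\tau$, then (8) gives $|\lambda|\ge\eta La_\tau/2$ and
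$$\frac{\|\bar z-\lambda u\|}{|\lambda|}\le\frac{(1+C_1^2\eta p)\,3a_\tau/L+O(\eta\sqrt p)}{\eta La_\tau/2}\le\frac6{100}+o(1).$$
Here we used $p/L^2=1/\log n$. Lemma IV.5 yields $a_{\tau+1}\ge L|\lambda|/2\ge25a_\tau$ and $L\|z_{\tau+1}\|\le3a_{\tau+1}$, which proves the claim.

Feasibility, however, requires $a_\tau\le\Gamma t_\tau=O(\sqrt n)$. This contradicts the claim at $\tau=\lfloor\log n\rfloor$. So some iterate is saturated, and (c) follows. ∎

## V. Conclusion

The restrictions in the subexponential theorem of [1] reflect the actual behavior of PGD. The iteration count can be reduced to $(p/n)\log n$ in general, and no further. It remains polynomial in $p$ for the $\ell_1$ ball with exponential entries. For the same entries, a sparsity constraint raises the sample size needed for global convergence by a factor of $\log^{2/3}(p/s)$.

Our lower bounds concern fixed step sizes and do not rule out faster variants of PGD. In the exponential model, either the initial point or the signal depends on the design, so the bounds are consistent with the experiments in [1]. We have not determined the behavior in that model when both are fixed in advance.

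## VI. Appendix

The standard probabilistic tools used here can be found in [13].

### A. Proofs of Lemmas IV.1 and II.2

We have $F(h,v)=\frac12\|h\|^2+\frac12\|v\|^2-v^TMh$. As a function of $v$, this is $\frac12\|v-Mh\|^2$ plus a constant, so $h_{\tau+1}$ minimizes $F(h_\tau,\cdot)$. Since $F$ is symmetric, $F(h_{\tau+1},h_{\tau+2})\le F(h_\tau,h_{\tau+1})$. Once this sequence is negative, it cannot tend to $F(0,0)=0$. This proves (a).

If $D\ni0$ is convex, the projection inequality gives
$$\|h_{\tau+1}\|^2\le h_{\tau+1}^TMh_\tau,\tag{9}$$
which is (b). For a convex cone, Moreau's decomposition gives equality in (9) and the stated formula for $\|h_{\tau+1}\|$. Since $M$ is symmetric and $h_\tau\in D$,
$$\|h_{\tau+1}\|^2=h_\tau^TMh_{\tau+1}\le\|h_\tau\|\|h_{\tau+2}\| .$$
This proves (c).

For Lemma II.2, (9) gives $\|h_{\tau+1}\|\le\varrho\|h_\tau\|$. Conversely, suppose $\varrho>0$ and let $u,v$ be unit maximizers in its definition. Run the iteration on the cone $\mathcal T$ from $v$. Then $\|h_1\|=\varrho$, so (c) gives $\|h_\tau\|\ge\varrho^\tau$. This iteration is positively homogeneous, and $D\subset\mathcal T$ agrees with $\mathcal T$ near zero. Started from a small multiple of $v$, its first $\tau$ iterates lie in $D$ and are therefore the PGD iterates. ∎

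### B. Proof of Lemma IV.2

(a) We use [6, Theorem 3.6], which concerns a matrix with $N\le e^{\sqrt n}$ i.i.d. isotropic log-concave columns in $\mathbb R^n$. With probability at least $1-e^{-c\sqrt n}$, for all $k\le N$, every $k$-column submatrix has norm at most $C(\sqrt n+\sqrt k\log(2N/k))$. Apply this to $X$ and to $X_S$. The bias column adds at most $\sqrt n$.

(b) Let $a_i$ be the rows of $A$, and let $V$ be the set of unit vectors with $\|v\|_1\le3\sqrt s$. Put $\phi(t)=\min(t^2,H^2)$. The fourth moments of $\langle a_i,v\rangle$ are bounded, so $\mathbb E\phi(\langle a_i,v\rangle)\ge1-C/H^2$ on $V$. The function $\phi$ is $2H$-Lipschitz. With random signs $\varepsilon_i$, symmetrization and contraction give
$$\mathbb E\sup_{v\in V}\Big|\frac1n\sum_i\big(\phi(\langle a_i,v\rangle)-\mathbb E\phi(\langle a_i,v\rangle)\big)\Big|\le\frac{CH\sqrt s}n\,\mathbb E\Big\|\sum_i\varepsilon_ia_i\Big\|_\infty\le CH\sqrt{\frac{s\ell}n}.$$
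Take $H=(n/(s\ell))^{1/4}$ and apply Markov's inequality.

(c) The set $\{z:\|z\|_1\le k,\ \|z\|_\infty\le1\}$ is the convex hull of the vectors $\sigma\in\{0,\pm1\}^p$ with $k$ nonzero entries. There are at most $(2ep/k)^k$ of them. For $|t|<1$ we have $\log\mathbb Ee^{tx_{ij}}\le t^2/(2(1-|t|))$. So for a unit vector $a$ and $\delta\in(0,1)$,
$$\log\mathbb Ee^{(1-\delta)a^TX\sigma}\le k/(2\delta).$$
Take a union bound over $\sigma$ and over a $\delta$-net of the sphere with at most $(3/\delta)^n\le(3/\delta)^k$ points. With probability at least $1-e^{-k}$,
$$\max_\sigma\|X\sigma\|\le(1-\delta)^{-2}k\,(\log(p/k)+C_\delta).$$
Since $p/k\to\infty$ and $\delta$ is arbitrary, the claim follows. ∎

### C. Proof of Lemma IV.3

By Lemma IV.2(a), (1) and Markov's inequality, the following hold w.h.p.:

- $\|X_S\|\le C\sqrt n$, and all rows of $X_S$ have norm at most $C\sqrt s$;
- $\|X_S^T\mathbf 1\|\le\sqrt{sn\ell}$;
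- all entries of $X$ are at most $10\log p$.

The second property handles the bias coordinate. Fix a nonempty $U\subset S$ and put $a=X\theta_U^\star/\|\theta_U^\star\|$. Condition on $X_U$. By the first property, we need only treat the case $\|a\|\le C\sqrt n$ and $\|a\|_\infty\le C\sqrt s$.

Let $\tilde x_{ij}=\min(x_{ij},10\log p)$, and set $Z_j=\langle\tilde X_j-\mathbb E\tilde X_j,a\rangle$ for $j\notin U$. These variables are independent. Under the third property, $|Z_j-\langle X_j,a\rangle|\le1$.

Since $\tilde x_{ij}^2\le C\ell|x_{ij}|$, the truncated entries have subgaussian norm at most $C\sqrt\ell$. Take $\Lambda=C'n\ell$ with $C'$ large. Then $\mathbb Ee^{2Z_j^2/\Lambda}\le2$. Also $\mathbb P(Z_j^2>\Lambda)\le p^{-10}$ by (1), because $\ell\sqrt s\le\sqrt{n\ell}$.

Set $Y_j=\Lambda^{-1}Z_j^2\,1\{Z_j^2>\Lambda\}$. By Cauchy–Schwarz, $\mathbb Ee^{Y_j}\le1+2p^{-5}$. Hence $\sum_jY_j\le2s$ with probability at least $1-2e^{-2s}$. On this event, the sum of any $s$ of the $Z_j^2$ is at most $3s\Lambda$. A union bound over the $2^s$ sets $U$ completes the proof. ∎

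### D. Proof of Lemma IV.4

Draw $N=\lceil e^L\rceil$ uniform points on the unit sphere of $\mathbb R^{p-2}$. By the Vapnik–Chervonenkis inequality, some realization approximates the measure of every half-space within $C\sqrt{p/N}\le\frac12e^{-L/4}$. Let $\mathcal U$ consist of these points and their negatives.

Let $u$ be uniform on $\mathcal U$ and let $v$ be a unit vector. We have $L|\langle u,v\rangle|\le L$, so the spherical cap bound gives, for all $t\ge0$,
$$\mathbb P(L|\langle u,v\rangle|>t)\le2e^{-t^2/(3\log n)}+e^{-t/4}.$$
Since $\log n+t^2/(3\log n)\ge t$, this tail multiplied by $1/n$ is at most $3e^{-t/4}$. Integrating the displayed bound gives $n^{-1}L^2\,\mathbb E\,uu^T\preceq o(1)I$. Moreover $\mathbb Eu=0$.

The rare component thus contributes a block diagonal matrix of norm $o(1)$ to the covariance of $x$. We can therefore choose covariances $2I+o(1)$ for $g$ and $g'$ that make $x$ exactly isotropic. The weighted tail bound shows that the mixture has bounded subexponential norm. ∎

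### E. Proof of Lemma IV.5

The norm of the projection is the largest inner product of $(\bar t,\bar b,\bar z)$ with a vector of $\mathcal K_0$ of norm at most one. This norm lies between $t_+$ and $\sqrt6\,t_+$. Testing with the vectors $(1,\pm2,\pm\epsilon u)/\sqrt6$ gives the lower bound. Every admissible test vector has $z$-component of norm at most $\epsilon$, which gives the upper bound.

Next, $z_+$ is the projection of $\bar z$ onto $R\operatorname{conv}\mathcal U$, where $R=\epsilon t_+$. We may assume $R>0$ and, by symmetry, $\lambda>0$. It suffices to show that $\|z_+-\lambda'u\|\le\lambda'/2$. If $\lambda\le R$, this follows from nonexpansiveness of the projection.

If $\lambda>R$, put $\Delta=Ru-z_+$. From $\|z_+\|\le R$ we get $2R\langle u,\Delta\rangle\ge\|\Delta\|^2$. The projection inequality $\langle\bar z-z_+,\Delta\rangle\le0$ then gives
$$\frac{\lambda-R}{2R}\|\Delta\|^2+\|\Delta\|^2\le\frac\lambda4\|\Delta\| .$$
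Hence $\|\Delta\|\le R/2$. ∎
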